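# Necessary and sufficient conditions for the oracle property of SCAD-penalized least squares estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when the global minimizer of the SCAD-penalized least squares criterion equals the oracle estimator. For every design with normalized columns and every response, it does so whenever penalized best subset selection finds the true model at two penalty levels that satisfy an explicit inequality. The inequality cannot be relaxed. Together with a converse, this gives a necessary and sufficient condition for the oracle property, with no assumption on eigenvalues, dimension or errors. For fixed designs we deduce the oracle property from an identifiability margin alone. For a large class of random designs, with $k$ nonzero coefficients among $p$ and a signal-to-noise ratio $R\to\infty$, we show that $(1+o(1))\{k+2k\log(p/k)/\log R\}$ observations suffice. With normal errors and $k<n$, no selection method can improve the constant.

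## 1. Introduction

Suppose that a response depends on $p$ covariates through

$$Y=\mathbf X'\boldsymbol\beta+\varepsilon ,$$

where only $k$ coefficients are nonzero and both $k$ and $p$ may grow with the sample size $n$. The oracle estimator is the least squares fit on the $k$ relevant covariates. Fan and Li [1] introduced the smoothly clipped absolute deviation (SCAD) penalty to imitate this estimator without knowledge of those covariates. We ask exactly when the global minimizer of the SCAD-penalized least squares criterion, the LS-SCAD estimator, reproduces it.

The results of [1] and of Fan and Peng [3] are about local solutions. Huang and Xie [6] proved the oracle property for the global solution when $p<n$ and the errors have finite variance. For a fixed design they require

$$\frac1{\rho_n}\sqrt{\frac{\bar\rho_n\,p}{n}}\ \ll\ \lambda_n\ \ll\ \beta_*\sqrt{\frac{\rho_n}{k}} .\tag{1}$$

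Here $\lambda_n$ is the penalty parameter, $\beta_*$ is the smallest nonzero $|\beta_j|$, and $\rho_n$ is the smallest eigenvalue of the Gram matrix. The number $\bar\rho_n$ is the larger of the top eigenvalues of its relevant and irrelevant blocks. Kim, Choi and Oh [8] also treated $p\le n$. Kim and Kwon [9], Zhang and Zhang [20] and Loh and Wainwright [10] allowed $p\gg n$, under sparse eigenvalue or restricted convexity conditions. Such conditions typically ask the curvature of the loss to exceed the concavity of the penalty, and they are verified for random designs when $n$ is at least of order $k\log(p/k)$.

Subset selection is known to need less. Shen, Pan and Zhu [15] and Guo, Zhu and Fan [5] showed that a margin between the true model and its competitors suffices. The first paper extends this to a truncated $L_1$ penalty that is tuned to be close to the $L_0$ penalty. The second points out that sufficient and nearly necessary conditions are lacking for nonconvex penalties. Two links between the methods are closest to our work. Fan and Lv [2] used a best subset margin to show that the oracle estimator optimizes the SCAD criterion among $k$-sparse vectors. Soubies, Blanc-Féraud and Aubert [16, 17] studied continuous penalties that preserve the global minimizers of a single $L_0$ problem. SCAD with standardized covariates is not such a penalty.

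We show that SCAD is nevertheless controlled by a *pair* of $L_0$ problems, and we find exactly which pairs control it. The shape parameter of the penalty stays fixed, for instance at $3.7$. There are three consequences.

- The oracle property of the LS-SCAD estimator is equivalent to the consistency of penalized subset selection, in the sense of Theorem 2.
- Condition (1) can be replaced by $\sqrt{p/n}\ll\lambda_n\le c\beta_*\sqrt{\rho_n}$. More generally, a margin condition suffices and no eigenvalue need be positive. With sub-Gaussian errors, $\log p$ takes the place of $p$.
- For random designs and a diverging signal-to-noise ratio, the estimator attains the information-theoretic sample size, including its constant. For $p/k\to\infty$ this size is $o(k\log(p/k))$.

Section 2 defines the two procedures. Section 3 states the results, Section 4 gives examples, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

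## 2. SCAD-penalized regression and subset selection

Write the data as $\mathbf Y=\mathbb X\boldsymbol\beta+\boldsymbol\varepsilon$. The $n\times p$ matrix $\mathbb X$ has rows $\mathbf X_i'$ and columns $\mathbb X_j$, and $p\ge2$. Let $S=\{j:\beta_j\ne0\}$ and $k=|S|\ge1$, and let $\beta_*>0$ be a lower bound for $|\beta_j|$, $j\in S$. These objects may all depend on $n$. For $A\subseteq\{1,\dots,p\}$, let $\mathbb X_A$ be the corresponding submatrix and $P_A$ the orthogonal projection on its column space.

Fix $a>2$. The SCAD penalty $p_\lambda$ is the even continuous function with $p_\lambda(0)=0$ and

$$p_\lambda'(t)=\min\Big\{\lambda,\ \frac{(a\lambda-t)_+}{a-1}\Big\},\qquad t>0 .$$

Its maximum, $T=(a+1)\lambda^2/2$, is attained exactly when $|t|\ge a\lambda$. As in [6], the LS-SCAD estimator $\widehat{\boldsymbol\beta}$ is a global minimizer over $\mathbb R^p$ of

$$Q_n(\mathbf b;\lambda)=\|\mathbf Y-\mathbb X\mathbf b\|^2+n\sum_{j=1}^pp_\lambda(b_j).$$

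Put $L(\mathbf b)=\|\mathbf Y-\mathbb X\mathbf b\|^2/n$ and $L_A=\|(I-P_A)\mathbf Y\|^2/n$. Subset selection at level $\tau>0$ minimizes

$$C_\tau(A)=L_A+\tau|A|$$

over all subsets $A$.

When $\mathbb X_S$ has full column rank, the oracle estimator $\widetilde{\boldsymbol\beta}$ equals $(\mathbb X_S'\mathbb X_S)^{-1}\mathbb X_S'\mathbf Y$ on $S$ and zero elsewhere. We compare two events.

- $\mathcal O(\lambda)$: the estimator $\widetilde{\boldsymbol\beta}$ is defined, has support exactly $S$, and is the unique global minimizer of $Q_n(\cdot\,;\lambda)$.
- $\mathcal B(\tau)$: the set $S$ is the unique minimizer of $C_\tau$.

By the *oracle property* we mean $P\{\mathcal O(\lambda_n)\}\to1$. It implies selection consistency, and it passes every limit law of $\widetilde{\boldsymbol\beta}$ to $\widehat{\boldsymbol\beta}$.

## 3. Oracle properties of the LS-SCAD estimator

We first collect the conditions. Each theorem uses only those it names. The following concern fixed covariates.

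- (A0) $\max_j\|\mathbb X_j\|^2\le\nu n$ for a constant $\nu\ge1$.
- (A1) $E\boldsymbol\varepsilon=\mathbf 0$ and $\operatorname{Cov}(\boldsymbol\varepsilon)\preceq\sigma^2I$.
- (A2) $E\exp(\mathbf w'\boldsymbol\varepsilon)\le\exp(\sigma^2\|\mathbf w\|^2/2)$ for all $\mathbf w\in\mathbb R^n$.

For random covariates, the rows are independent copies of a vector $\mathbf X$ such that $\Sigma=E\mathbf X\mathbf X'$ has unit diagonal and smallest eigenvalue $\rho>0$. Define

$$R=\frac{k\rho\beta_*^2}{\sigma^2},\qquad n^*=k+\frac{2k\log(p/k)}{\log R}.$$

- (B0) (A0) holds with probability tending to one.
- (B1) For a constant $M\ge1$, $P\{|\mathbf X'\mathbf w|\le t(\mathbf w'\Sigma\mathbf w)^{1/2}\}\le Mt$ for all $\mathbf w\ne\mathbf 0$ and $t>0$.
- (B2) Either (a) (A2) holds conditionally on $\mathbb X$; or (b) $\mathbf X$ is centered normal, and the errors are independent of $\mathbb X$ and i.i.d. from a fixed law with mean zero and variance $\sigma^2$.
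- (B3) $R\to\infty$, and $k\log k=o(nR^c)$ for every $c>0$.

The main result is deterministic.

**Theorem 1** (Comparison with subset selection). *Let $\lambda>0$ and $0<u<v$. The following hold for every $\mathbf Y$ and every $\mathbb X$ satisfying (A0).*

*(i) $\mathcal O(\lambda)$ implies $\mathcal B((a+1)\lambda^2/2)$.*

*(ii) $\mathcal B(u^2)$ and $\mathcal B(v^2)$ together imply $\mathcal O(\lambda)$, provided that*

$$\sqrt\nu\,\{(a+1)\lambda^2+2uv\}\le\lambda(u+v).\tag{2}$$

*Moreover, (2) is exact for standardized designs:*

*(iii) If (2) fails with $\nu=1$, then there are $\mathbb X$, $\mathbf Y$ and $S$ for which $\mathcal B(u^2)$ and $\mathcal B(v^2)$ hold but $\widetilde{\boldsymbol\beta}$ does not minimize $Q_n(\cdot\,;\lambda)$. The matrix can be taken to have full column rank and $\|\mathbb X_j\|^2=n$ for all $j$.*

For $\nu=1$, some $\lambda$ satisfies (2) if and only if $v/u\ge(\sqrt{2a+2}+\sqrt{2a+1})^2$. This ratio does not involve $n$, $p$, $k$ or the design. For general $\nu$, the choice

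$$u=\frac{\lambda}{4\sqrt\nu},\qquad v=2(a+1)\sqrt\nu\,\lambda\tag{3}$$

satisfies (2). Hence, under (A0),

$$\mathcal B\Big(\frac{\lambda^2}{16\nu}\Big)\cap\mathcal B\big(4(a+1)^2\nu\lambda^2\big)\ \subseteq\ \mathcal O(\lambda)\ \subseteq\ \mathcal B\Big(\frac{(a+1)\lambda^2}2\Big).\tag{4}$$

**Theorem 2** (Necessary and sufficient condition). *Let $(\mathbb X,\mathbf Y)$ have any sequence of distributions under which (A0) holds with probability tending to one. For any positive sequence $\lambda_n$, the following are equivalent:*

*(i) $P\{\mathcal O(c\lambda_n)\}\to1$ for every constant $c>0$;*

*(ii) $P\{\mathcal B(c\lambda_n^2)\}\to1$ for every constant $c>0$.*

Rate conditions such as (1) are unaffected when $\lambda_n$ is multiplied by a constant. Theorem 2 gives the weakest possible sufficient condition with this invariance. By Theorem 1(i), necessary conditions for best subset selection, such as Theorem 2.2 of [5], also apply to the oracle property of SCAD.

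To obtain explicit conditions we use a version of the margin of [5, 15]. For $0\le\delta\le1$, let $\mathcal A(\delta)$ consist of the sets $A\ne S$ with $|A|\le k+\delta|S\setminus A|$. Each of these sets omits a relevant covariate. Put

$$\kappa(\delta)=\min_{A\in\mathcal A(\delta)}\frac{\|(I-P_A)\mathbb X\boldsymbol\beta\|^2}{n\,|S\setminus A|}.$$

**Theorem 3** (Oracle property for fixed designs). *Assume (A0) and*

$$0<\lambda\le\frac{\sqrt{\kappa(\delta)/\nu}}{3(a+1)}.\tag{5}$$

*(i) If $\delta=0$ and (A1) holds, then*

$$P\{\mathcal O(\lambda)\}\ge1-\frac{16\nu\sigma^2\operatorname{rank}(\mathbb X)}{n\lambda^2}.$$

*(ii) If $0<\delta\le1$ and (A2) holds, then*

$$P\{\mathcal O(\lambda)\}\ge1-3p\exp\Big(-\frac{\delta n\lambda^2}{192\,\nu\sigma^2}\Big).$$

We always have $\kappa(\delta)\ge\rho_n\beta_*^2$, where $\rho_n$ is the smallest eigenvalue of $\mathbb X'\mathbb X/n$. For standardized columns and fixed $\sigma$, part (i) therefore gives the oracle property when

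$$\sqrt{p/n}\ \ll\ \lambda_n\ \le\ \frac{\beta_*\sqrt{\rho_n}}{3(a+1)}.\tag{6}$$

Since $\rho_n\le1\le\bar\rho_n$, condition (1) implies (6) for large $n$. If $\rho_n$ and $\beta_*$ are bounded away from zero, (6) can be met whenever $p=o(n)$. The corresponding general range in [6] is $p=o(n^{1/3})$. The bounded random designs of [6] are covered by conditioning on $\mathbb X$.

Part (ii) requires only that $\kappa(\delta)$ exceed a multiple of $\sigma^2\log p/n$. This is the order required of the margin in [5], where best subset selection is given the value of $k$.

**Theorem 4** (Oracle property for random designs). *Assume (B0)–(B3), and let $n\ge(1+\eta)n^*$ for a constant $\eta>0$. Take*

$$\lambda_n=c_n\sigma\sqrt{\log p/n},\qquad c_n\to\infty,\quad\log c_n=o(\log R).$$

*Then $P\{\mathcal O(\lambda_n)\}\to1$, uniformly over all $\boldsymbol\beta$ with $k$ nonzero entries, each of absolute value at least $\beta_*$.*

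**Theorem 5** (Optimality of the sample size). *Assume (B1), $R\to\infty$ and $\log(1/\rho)=o(\log R)$. Let $k<n\le(1-\eta)n^*$ for a constant $\eta\in(0,1)$. Draw $S$ uniformly among the sets of size $k$, and draw $\beta_j$, $j\in S$, independently and uniformly from $\{t:\beta_*\le|t|\le2\beta_*\}$. Let $\boldsymbol\varepsilon\sim N(\mathbf 0,\sigma^2I)$, with $\mathbb X$, $\boldsymbol\beta$ and $\boldsymbol\varepsilon$ independent. Then $P\{\widehat S=S\}\to0$ for every selector $\widehat S=\widehat S(\mathbb X,\mathbf Y)$.*

Condition (B1) is a small-ball condition of the kind used by Mourtada [11]. It holds with $M=2$ for every centered log-concave law, because a log-concave density with unit variance is bounded by one. Condition (B0) holds for bounded covariates, and for normal covariates when $\log p=O(n)$. Given $n\ge n^*$, the second part of (B3) is automatic if $k\le p^{1-c}$ or $R\ge k^c$ for some $c>0$. The largest eigenvalue of $\Sigma$ is unrestricted.

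For independent standard normal covariates, the order of $n^*$ is known from Wang, Wainwright and Ramchandran [18] and Rahnama Rad [13]. The latter analyzes exhaustive search with known $k$. Sharp constants in related support recovery problems appear in [7, 14]. Theorems 4 and 5 show that the ordinary SCAD criterion reaches the exact threshold, and that this threshold is the same for dependent and non-normal covariates.

Finally, we record the resulting limit law. Let $\mathbf H_n$ be nonrandom $d\times k$ matrices of rank $d$, with $d$ fixed, and put $\mathbf V_n=\sigma^2\mathbf H_n(\mathbb X_S'\mathbb X_S)^{-1}\mathbf H_n'$.

**Theorem 6** (Asymptotic normality). *Suppose that $P\{\mathcal O(\lambda_n)\}\to1$. Let the errors be independent of $\mathbb X$ and i.i.d. from a fixed law with mean zero and variance $\sigma^2>0$. Assume that $\max_i(P_S)_{ii}\to0$ in probability, or that the errors are normal, or that the rows of $\mathbb X$ are i.i.d. centered normal. Then*

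$$\mathbf V_n^{-1/2}\mathbf H_n(\widehat{\boldsymbol\beta}_S-\boldsymbol\beta_S)\xrightarrow{D}N(\mathbf 0,I_d).$$

The first alternative is the leverage condition of [6]. The other two allow $k$ to be proportional to $n$.

## 4. Examples

**Equal correlations.** Let $\mathbb X'\mathbb X/n=\rho_nI+(1-\rho_n)\mathbf 1\mathbf 1'$ with $0<\rho_n\le1/2$, and fix $\sigma$. Condition (1) requires $\beta_*\gg p\sqrt{k/n}\,\rho_n^{-3/2}$. Theorem 3 requires only $\beta_*\gg\sqrt{p/(n\rho_n)}$ for errors with finite variance, and $\beta_*\gg\sqrt{\log p/(n\rho_n)}$ for sub-Gaussian errors. When $\rho_n<1/\{2(a-1)\}$, the criterion is not convex even on two coordinates.

Neither end of (6) can be improved in order by a result that uses only these parameters. For the upper end, take this design with $k\ge2$, no noise, and $|\beta_j|=\beta_*$ for some $j\in S$. Deleting $j$ raises $L_S$ by at most $2\rho_n\beta_*^2$, so Theorem 1(i) forces $(a+1)\lambda^2<4\rho_n\beta_*^2$.

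For the lower end, let $\mathbb X_j=\sqrt n\,\mathbf e_j$ and $m=p-k\ge1$. Take independent symmetric errors with absolute value $\sigma\sqrt m$ with probability $1/m$, and zero otherwise. With probability at least $1-e^{-1}$, adding some irrelevant covariate lowers $L_S$ by $\sigma^2m/n$. On that event $\mathcal O(\lambda)$ forces $(a+1)\lambda^2>2\sigma^2m/n$.

**Repeated covariates.** Duplicating irrelevant columns leaves $\kappa(\delta)$ and the rank unchanged. Theorem 3 continues to apply, although every lower sparse eigenvalue of order two or more is zero.

**Coefficients of constant size.** In the random design setting, fix $\rho$, $\beta_*$ and $\sigma$, and let $k\to\infty$. Then

$$n^*\sim k\Big(\frac{2\log p}{\log k}-1\Big).$$

For $p=k^2$, the LS-SCAD estimator has the oracle property with $(3+\eta)k$ observations. With $(3-\eta)k$ observations and normal errors, no method is uniformly selection consistent. By comparison, $k\log(p/k)=k\log k$.

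## 5. Concluding remarks

Up to the constants in (4), the global LS-SCAD estimator reproduces the oracle estimator on the same data as penalized subset selection. Eigenvalue conditions are therefore unnecessary for its oracle property. They may still matter for computation. Our results concern the exact global minimizer, and we do not claim that a local algorithm finds it.

The necessity statements in Theorems 1 and 2 refer to equality with the oracle estimator. Theorem 5 excludes even selection consistency, but the exact threshold is established only for $R\to\infty$ and $k<n$. The constants in Theorem 3, unlike those in (2), have not been optimized.

The proof of Theorem 1 also applies to the minimax concave penalty of Zhang [19] with parameter $\gamma>1$. One replaces $a+1$ by $\gamma$ in the statement.

## Appendix

The first lemma is a form of the exactness of the CEL0 relaxation [16]. We prove it by random sparsification in the manner of Maurey [12]. For $\mu>0$, define

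$$h_\mu(t)=\mu^2-(\mu-\sqrt\nu\,|t|)_+^2 .$$

**Lemma 1.** *Under (A0) and $\mathcal B(\mu^2)$, the estimator $\widetilde{\boldsymbol\beta}$ is defined and has support $S$, and*

$$L(\mathbf b)+\sum_jh_\mu(b_j)>L_S+\mu^2k\qquad\text{for all }\mathbf b\ne\widetilde{\boldsymbol\beta}.$$

*Proof.* If $\mathbb X_S$ were rank deficient, or a fitted coefficient were zero, some proper subset $A$ of $S$ would have $L_A=L_S$. This contradicts $\mathcal B(\mu^2)$. It follows that $\widetilde{\boldsymbol\beta}$ is the unique minimizer of $L(\mathbf b)+\mu^2\|\mathbf b\|_0$, where $\|\mathbf b\|_0$ counts the nonzero entries. The minimum is $L_S+\mu^2k$.

Fix $\mathbf b\ne\widetilde{\boldsymbol\beta}$ and put $q_j=\min(1,\sqrt\nu|b_j|/\mu)$. Independently for each $j$, let $B_j=b_j/q_j$ with probability $q_j$ and $B_j=0$ otherwise; if $b_j=0$, set $B_j=0$. Then $E\mathbf B=\mathbf b$. When $0<q_j<1$,

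$$\nu\operatorname{Var}(B_j)+\mu^2q_j=2\mu\sqrt\nu|b_j|-\nu b_j^2=h_\mu(b_j).$$

The two outer expressions also agree when $q_j$ is $0$ or $1$. Independence gives $EL(\mathbf B)=L(\mathbf b)+n^{-1}\sum_j\|\mathbb X_j\|^2\operatorname{Var}(B_j)$. Thus

$$L(\mathbf b)+\sum_jh_\mu(b_j)\ge E\{L(\mathbf B)+\mu^2\|\mathbf B\|_0\}>L_S+\mu^2k .$$

The last inequality is strict because $E\mathbf B\ne\widetilde{\boldsymbol\beta}$, so that $P(\mathbf B\ne\widetilde{\boldsymbol\beta})>0$. □

*Proof of Theorem 1(i).* On $\mathcal O(\lambda)$, both $L$ and $Q_n$ have zero partial derivatives at $\widetilde{\boldsymbol\beta}$ in the coordinates of $S$. Hence $|\widetilde\beta_j|\ge a\lambda$ on $S$, and $Q_n(\widetilde{\boldsymbol\beta};\lambda)/n=C_T(S)$.

Let $A\ne S$, and let $\mathbf b$ be a least squares fit on $A$. If $\mathbf b\ne\widetilde{\boldsymbol\beta}$, then $C_T(A)\ge Q_n(\mathbf b;\lambda)/n>C_T(S)$. If $\mathbf b=\widetilde{\boldsymbol\beta}$, then $A\supsetneq S$ and $L_A=L_S$, so again $C_T(A)>C_T(S)$. □

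*Proof of Theorem 1(ii).* We bound $p_\lambda$ from below by a mixture of $h_u$ and $h_v$ with the same maximum.

Put $s=\lambda/(2\sqrt\nu)$, so that $s^2<T$. Condition (2) reads $T+uv\le s(u+v)$, or equivalently $(v-s)(s-u)\ge T-s^2$. Hence $u<s<v$, and

$$u^2<T\le s(u+v)-uv<v^2 .$$

Choose $\theta\in(0,1)$ with $\theta u^2+(1-\theta)v^2=T$, and let $h=\theta h_u+(1-\theta)h_v$. The identity $\mu^2=(u+v)\mu-uv$ holds at $\mu=u$ and $\mu=v$. Therefore

$$h'(0+)=2\sqrt\nu\{\theta u+(1-\theta)v\}=2\sqrt\nu\,\frac{T+uv}{u+v}\le\lambda .$$

Consider $D=p_\lambda-h$ on $[0,\infty)$. It vanishes at zero and for all large arguments. The function $h'$ is convex and nonnegative, and $p_\lambda'$ is concave on $(0,a\lambda]$. So $D'$ is concave on $(0,a\lambda]$ with $D'(0+)\ge0$, and $D'\le0$ on $[a\lambda,\infty)$. Once negative, $D'$ can thus never become positive. It follows that $D$ is first nondecreasing and then nonincreasing, and so $D\ge0$.

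Apply Lemma 1 with $\mu=u$ and $\mu=v$, and average with weights $\theta$ and $1-\theta$. For $\mathbf b\ne\widetilde{\boldsymbol\beta}$ this gives

$$Q_n(\mathbf b;\lambda)/n\ge L(\mathbf b)+\sum_jh(b_j)>L_S+kT\ge Q_n(\widetilde{\boldsymbol\beta};\lambda)/n.\qquad\Box$$

*Proof of Theorem 1(iii).* Since (2) fails, we can fix $w\in(0,uv)$ such that

$$T+w>\lambda(u+v)/2.\tag{7}$$

We construct data indexed by $k$ and let $k\to\infty$. Put

$$m=k^2,\qquad c=k^{-1/2},\qquad t=k(u+v)/2,\qquad g=w/(u+v).$$

Note that $g<u$ and $2gt=kw$. Write $\mathbf b=(\mathbf y,\mathbf x)\in\mathbb R^k\times\mathbb R^m$, and let $S$ index $\mathbf y$. With $\bar y=k^{-1}\sum_iy_i$ and $s=\sum_jx_j$, define

$$L(\mathbf b)=c(t-\bar y-s)^2+(gk+\bar y/k)^2+(1-c)\sum_jx_j^2+\omega\sum_i(y_i-\bar y)^2.\tag{8}$$

Here $\omega$ solves $ck^{-2}+k^{-4}+\omega(1-k^{-1})=1$, so $\omega\to1$.

Expression (8) is a sum of $n=m+k+2$ squares of affine functions, and thus has the form $\|\mathbf Y-\mathbb X\mathbf b\|^2/n$. Every $b_j^2$ has coefficient one, so $\|\mathbb X_j\|^2=n$. The quadratic part vanishes only at zero, so $\mathbb X$ has full column rank.

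*The fit on $S$.* It has $y_i=\alpha$ for all $i$, where $\alpha=(ct-g)/(c+k^{-2})\sim t$. Put $z=c(t-\alpha)$. Then $z=g+\alpha/k^2\to g$, and

$$L_S=g^2k^2+z^2/c+2g\alpha+\alpha^2/k^2=g^2k^2+kw+o(k).\tag{9}$$

Let $\tau\in\{u^2,v^2\}$. We verify $\mathcal B(\tau)$ for large $k$.

*Sets containing $S$.* The first two terms of (8) form a convex function of $(\bar y,s)$. At $(\alpha,0)$ it has value $L_S$ and gradient $(0,-2z)$. Hence

$$L(\mathbf b)\ge L_S+\sum_j\{(1-c)x_j^2-2zx_j\}\ge L_S-\frac{z^2}{1-c}\|\mathbf x\|_0 .$$

Since $z^2/(1-c)\to g^2<\tau$, we get $C_\tau(A)>C_\tau(S)$ for all $A\supsetneq S$ when $k$ is large.

*Sets not containing $S$.* If $\mathbf b$ is supported in such a set $A$, some $y_i$ is zero, and so $\sum_i(y_i-\bar y)^2\ge\bar y^2$. Put $\mu=\sqrt{(1-c)\tau}$, and apply $cr^2\ge2\mu r-\mu^2/c$ to the first term of (8). This gives

$$\begin{aligned}L(\mathbf b)-g^2k^2&\ge2\mu t-\frac{\mu^2}c+\{2(g-\mu)\bar y+\omega\bar y^2\}+\sum_j\{(1-c)x_j^2-2\mu x_j\}\\&\ge2\mu t-\frac{\mu^2}c-\frac{(g-\mu)^2}\omega-\tau|A| .\end{aligned}$$

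Now $\sqrt\tau(u+v)=\tau+uv$. Uniformly in these sets, therefore,

$$C_\tau(A)\ge g^2k^2+k(\tau+uv)-o(k).$$

By (9) and $w<uv$, this exceeds $C_\tau(S)$ for large $k$.

*Failure of SCAD.* As $\alpha\to\infty$, (9) gives $Q_n(\widetilde{\boldsymbol\beta};\lambda)/n=g^2k^2+k(w+T)+o(k)$. Take instead $\mathbf y=\mathbf 0$ and $x_j=t/m$ for all $j$. Since $p_\lambda(x)\le\lambda|x|$,

$$Q_n(\mathbf b;\lambda)/n\le g^2k^2+t^2/m+\lambda t=g^2k^2+k\lambda(u+v)/2+O(1).$$

By (7), this is smaller for large $k$. □

*Proof of Theorem 2.* Apply (4) with $\lambda=c\lambda_n$ on the event that (A0) holds. As $c$ ranges over $(0,\infty)$, the second inclusion shows that (i) implies (ii), and the first shows the converse. □

*Proof of Theorem 3.* Take $u$ and $v$ from (3). Condition (5) gives $\kappa(\delta)\ge2v^2+4u^2$. For $A\ne S$, put

$$\ell=|S\setminus A|,\qquad r=|A|-k,\qquad\Pi_A=P_{S\cup A}-P_{S\cap A},\qquad\xi_A=\|\Pi_A\boldsymbol\varepsilon\|^2/n .$$

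The projection $\Pi_A$ has rank at most $|S\triangle A|=2\ell+r$. Comparing both $A$ and $S$ with $S\cup A$, we find

$$n(L_A-L_S)=\|(I-P_A)\mathbb X\boldsymbol\beta+(P_{S\cup A}-P_A)\boldsymbol\varepsilon\|^2-\|(P_{S\cup A}-P_S)\boldsymbol\varepsilon\|^2 .$$

Both projections applied to $\boldsymbol\varepsilon$ are dominated by $\Pi_A$. Using $\|\mathbf x+\mathbf y\|^2\ge\|\mathbf x\|^2/2-\|\mathbf y\|^2$, we obtain

$$L_A-L_S\ge\max\Big\{-\xi_A,\ \frac{\|(I-P_A)\mathbb X\boldsymbol\beta\|^2}{2n}-2\xi_A\Big\}.\tag{10}$$

Let $\mathcal E$ be the event that $\xi_A<u^2\ell$ for all $A\in\mathcal A(\delta)$ and $\xi_A<u^2r$ for all other $A\ne S$. The latter sets have $r>\delta\ell$, and in particular $r\ge1$.

Suppose that $\mathcal E$ holds, and let $\tau\in\{u^2,v^2\}$. For $A\in\mathcal A(\delta)$, (10) and $r\ge-\ell$ give

$$C_\tau(A)-C_\tau(S)>\ell\{\kappa(\delta)/2-2u^2\}-\tau\ell\ge0 .$$

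For the other sets, (10) gives $C_\tau(A)-C_\tau(S)>(\tau-u^2)r\ge0$. By Theorem 1(ii), $\mathcal E$ implies $\mathcal O(\lambda)$. It remains to bound $P(\mathcal E^c)$.

(i) Let $P$ be the projection on the column space of $\mathbb X$. Every $\xi_A$ is at most $\|P\boldsymbol\varepsilon\|^2/n$, which has mean at most $\sigma^2\operatorname{rank}(\mathbb X)/n$. The event $\mathcal E$ holds when this variable is less than $u^2$. Markov's inequality gives the result.

(ii) We have $2\ell+r\le3\ell$ on $\mathcal A(\delta)$, and $2\ell+r\le3r/\delta$ for the other sets. So $\mathcal E$ holds if $\xi_A<\delta u^2|S\triangle A|/3$ for all $A\ne S$. With $\mathbf G$ an independent standard normal vector, (A2) gives

$$E\exp\frac{\|\Pi_A\boldsymbol\varepsilon\|^2}{4\sigma^2}=E\exp\frac{\mathbf G'\Pi_A\boldsymbol\varepsilon}{\sqrt2\,\sigma}\le E\exp\frac{\|\Pi_A\mathbf G\|^2}4\le2^{|S\triangle A|/2}.$$

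Put $q=\sqrt2\exp\{-n\delta u^2/(12\sigma^2)\}$. Markov's inequality and a union bound yield

$$P(\mathcal E^c)\le\sum_{A\ne S}q^{|S\triangle A|}=(1+q)^p-1 .$$

If $pq\le1$, this is at most $2pq$, which gives the stated bound. If $pq>1$, the stated bound is trivial. □

For random designs we need a lower tail bound with the correct exponent. Its proof is a sample compression argument, in the sense of [4].

**Lemma 2.** *Assume (B1). Let $W\subseteq\mathbb R^p$ be a fixed subspace of dimension $d\ge1$. Let $0<\gamma<1$ and $t>0$, and suppose that $N=\lceil(1-\gamma)n\rceil\ge d$. With probability at least $1-4^n(Mt)^{N-d}$,*

$$\|\mathbb X\mathbf w\|^2/n\ge\gamma t^2\,\mathbf w'\Sigma\mathbf w\qquad\text{for all }\mathbf w\in W.$$

*Proof.* Write $|\mathbf w|=(\mathbf w'\Sigma\mathbf w)^{1/2}$. By (B1), $P(\mathbf X'\mathbf w=0)=0$ for every $\mathbf w\ne\mathbf 0$. Exposing the rows one at a time shows that, almost surely, any $d$ of them define linearly independent functionals on $W$.

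Suppose that the inequality fails at $\mathbf w$, scaled so that $|\mathbf w|=1/t$. Then $\sum_i(\mathbf X_i'\mathbf w)^2<\gamma n$. So there is a set $I$ of $N$ indices on which $|\mathbf X_i'\mathbf w|\le1$. The polytope

$$\{\mathbf z\in W:|\mathbf X_i'\mathbf z|\le1\text{ for all }i\in I\}$$

is bounded and contains $\mathbf w$. By convexity of the norm it has a vertex $\mathbf z$ with $|\mathbf z|\ge1/t$. This vertex is the unique solution in $W$ of the equations $\mathbf X_i'\mathbf z=s_i$, $i\in J$, for some $J\subseteq I$ with $|J|=d$ and some signs $s_i$.

Now fix $I$, $J$ and the signs, and condition on the rows in $J$. They determine $\mathbf z$. If $|\mathbf z|\ge1/t$, each row in $I\setminus J$ independently satisfies $|\mathbf X_i'\mathbf z|\le1$ with probability at most $Mt$. This choice thus contributes at most $(Mt)^{N-d}$. A choice of $I$, $J$ and signs places each index in one of four classes, so there are at most $4^n$ choices. □

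*Proof of Theorem 4.* Fix $\delta\in(0,1)$ such that

$$(1+\delta)/(1+\eta)<(1-\delta)^2.\tag{11}$$

Put $K=\min\{p,\lfloor(1+\delta)k\rfloor\}$, $t=R^{-(1-\delta)/2}$ and $N=\lceil(1-\delta)n\rceil$. For large $n$ we have $Mt\le1$. We also have $N\ge K+1$, by (11) and $k\le n/(1+\eta)$.

For each set $A$ of size $K$, apply Lemma 2 with $\gamma=\delta$ to the span of $\boldsymbol\beta$ and the coordinate vectors $\mathbf e_j$, $j\in A$. Its dimension is at most $K+1$. The probability that any of these applications fails is at most $\binom pK4^n(Mt)^{N-K-1}$. We have

$$\log\binom pK\le(1+\delta)k\log(ep/k)=\tfrac12(1+\delta)(n^*-k)\log R+O(n).$$

Hence the logarithm of the failure bound is at most

$$\begin{aligned}&\tfrac12\log R\,\big[(1+\delta)(n^*-k)-(1-\delta)\{(1-\delta)n-(1+\delta)k-1\}\big]+O(n)\\&\qquad\le\tfrac12\log R\,\big[(1+\delta)n^*+1-(1-\delta)^2n\big]+O(n).\end{aligned}$$

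This tends to $-\infty$, by (11) and $R\to\infty$.

Suppose that no application fails. Every $A\in\mathcal A(\delta)$ lies in a set of size $K$. For $\mathbf b$ supported in $A$, therefore,

$$\|\mathbb X(\boldsymbol\beta-\mathbf b)\|^2/n\ge\delta t^2\rho\|\boldsymbol\beta-\mathbf b\|^2\ge\delta t^2\rho\beta_*^2|S\setminus A| .$$

It follows that $\kappa(\delta)\ge\delta\sigma^2R^\delta/k$. On the other hand, $k\log(p/k)\le n\log R/2$, and so (B3) gives

$$\frac{k\lambda_n^2}{\sigma^2}=\frac{c_n^2k\log p}n\le c_n^2\Big(\frac{\log R}2+\frac{k\log k}n\Big)=o(R^\delta).$$

Thus (A0) and (5) hold with probability tending to one.

Under (B2.a), apply Theorem 3(ii) conditionally on $\mathbb X$. Its failure bound is $3p^{\,1-\delta c_n^2/(192\nu)}$, which tends to zero.

Under (B2.b), let $\Gamma$ be an independent, uniformly distributed $n\times n$ orthogonal matrix. Replacing the data by $(\Gamma\mathbb X,\Gamma\mathbf Y)$ does not change $\mathcal O(\lambda_n)$. The matrix $\Gamma\mathbb X$ has the law of $\mathbb X$ and is independent of $(\Gamma,\boldsymbol\varepsilon)$. The vector $\Gamma\boldsymbol\varepsilon$ has the law of $\|\boldsymbol\varepsilon\|\mathbf U$, with $\mathbf U$ independent of $\boldsymbol\varepsilon$ and uniform on the unit sphere.

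Since $EU_1^{2j}\le(2j-1)!!/n^j$, we have $E\exp(\mathbf w'\mathbf U)\le\exp\{\|\mathbf w\|^2/(2n)\}$. By the law of large numbers, $\|\boldsymbol\varepsilon\|^2\le2n\sigma^2$ with probability tending to one. On that event, conditionally on $\Gamma\mathbb X$ and $\|\boldsymbol\varepsilon\|$, the rotated errors satisfy (A2) with $2\sigma^2$ in place of $\sigma^2$. Theorem 3(ii) applies as before.

None of the bounds depends on the particular $\boldsymbol\beta$, which proves uniformity. □

*Proof of Theorem 5.* We use a volume comparison of the kind familiar from channel coding. Below, $C$ denotes constants depending only on $M$ and $\eta$.

Put $d=\min\{k,\lfloor(1-\eta/2)n\rfloor\}$, and let $J$ consist of the first $d$ elements of $S$. Given $S$, apply Lemma 2 to the vectors supported in $J$, with $\gamma=\eta/4$ and $Mt=8^{-4/\eta}$. Here $N-d\ge\eta n/4$. With $c_0=\gamma t^2$, the event

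$$\mathcal G=\{\mathbb X_J'\mathbb X_J\succeq c_0n\rho I\}$$

therefore has probability at least $1-2^{-n}$.

Let $f_S$ be the density of $\mathbf Y$ given $(\mathbb X,S)$. Condition further on the coefficients outside $J$. The density of $\boldsymbol\beta_J$ is at most $(2\beta_*)^{-d}$. Integrating the normal density over all $\boldsymbol\beta_J\in\mathbb R^d$, and then averaging over the other coefficients, gives on $\mathcal G$

$$\sup f_S\le(2\beta_*)^{-d}(2\pi\sigma^2)^{-(n-d)/2}\det(\mathbb X_J'\mathbb X_J)^{-1/2}\le C^n\sigma^{-n}R^{-d/2}.$$

The last step uses $n\rho\beta_*^2\ge\sigma^2R$.

The nonzero coefficients are independent and symmetric, and $\Sigma$ has unit diagonal. So $E\|\mathbf Y\|^2\le n(4k\beta_*^2+\sigma^2)\le5nk\beta_*^2$ for large $n$. Put $r^2=nk\beta_*^2\log R$. Then $P(\|\mathbf Y\|>r)\le5/\log R$. The ball of radius $r$ has volume at most

$$(2\pi er^2/n)^{n/2}=\sigma^n(2\pi eR\log R/\rho)^{n/2}.$$

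For fixed $\mathbb X$, the sets $\{\mathbf y:\widehat S(\mathbb X,\mathbf y)=S\}$ are disjoint as $S$ varies. Also $\binom pk\ge(p/k)^k=R^{(n^*-k)/2}$. Integrating over the parts of these sets inside the ball and averaging over $S$, we obtain

$$P(\widehat S=S)\le2^{-n}+\frac5{\log R}+R^{(n-n^*+k-d)/2}\Big(\frac{C\log R}\rho\Big)^{n/2}.$$

We have $n^*\ge(1+\eta)n$ and $k-d\le\eta n/2+1$. Hence the last term is at most $R^{-\eta n/4+o(n)}$, and all three terms tend to zero. □

*Proof of Theorem 6.* The matrix $\mathbb X_S$ has full rank with probability tending to one. On that event put

$$\mathbf F=\sigma\mathbf V_n^{-1/2}\mathbf H_n(\mathbb X_S'\mathbb X_S)^{-1}\mathbb X_S' .$$

Then $\mathbf F\mathbf F'=I_d$ and $\mathbf F'\mathbf F\preceq P_S$. On $\mathcal O(\lambda_n)$, the statistic in the theorem equals $\mathbf F\boldsymbol\varepsilon/\sigma$.

For normal errors, this vector is standard normal given $\mathbb X$.

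Next suppose that $h_n=\max_i(P_S)_{ii}\to0$ in probability. Every column of $\mathbf F$ has squared norm at most $h_n$, and these squared norms sum to $d$. The conditional Lindeberg sum at level $x>0$ is thus at most

$$d\sigma^{-2}E\big[\varepsilon_1^2\,1\{\sqrt{h_n}\,|\varepsilon_1|>x\sigma\}\mid\mathbb X\big].$$

This tends to zero in probability, and the Lindeberg–Feller theorem applies.

Finally, suppose that the rows are centered normal. Replacing $\mathbb X$ by $\Gamma\mathbb X$, with $\Gamma$ as in the proof of Theorem 4, preserves the joint law of the design and the errors and changes $\mathbf F$ to $\mathbf F\Gamma'$. So $\mathbf F\boldsymbol\varepsilon/\sigma$ has the law of $\|\boldsymbol\varepsilon\|(U_1,\dots,U_d)'/\sigma$. The result follows from $\|\boldsymbol\varepsilon\|/\sqrt n\to\sigma$ in probability and $\sqrt n(U_1,\dots,U_d)'\xrightarrow{D}N(\mathbf 0,I_d)$. □
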